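# FROM IGNORABILITY TO INTRACTABILITY: NOISY PARITY REDUCES TO LEARNING A GAUSSIAN WITH MODALITIES MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multimodal server rarely receives every modality in time, and which modality comes next may depend on the values already received. Such data are missing at random, so the selection rule drops out of the likelihood. We show that the rule can nevertheless make learning intractable, even for independent samples from one centered Gaussian in $D$ dimensions with polynomial condition number. Polynomially many samples always suffice to predict the revealed values, and polynomial time suffices when selection ignores the values. For general sequential selection, we prove that a polynomial-time learner would solve constant-noise learning parity with noise (LPN). This holds when the rule is known and efficient and the learner may output any predictor. When every revealed covariance block has bounded condition number, we give an $\exp(O(\log^2D))$-time learner for inverse-polynomial accuracy. The exponent 2 is optimal if LPN in dimension $\lambda$ requires time $2^{\lambda^{1-o(1)}}$. For learners that access the data only through statistical queries, the corresponding lower bounds are unconditional.

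## 1 INTRODUCTION

Multimodal federated learning must infer cross-modal structure from incomplete uploads. FedLWM (Anonymous, 2026) uses a jointly Gaussian emission model for this purpose. It scores each upload by the marginal on the available modalities and estimates cross-modal covariances from uploads in which they occur together. Its analysis couples delay to the modality subset, but assumes that the values follow the emission model once that subset is given.

Selection can also depend on values. A client may read a cheap sensor and use the result to decide which sensor gets the remaining bandwidth. The marginal likelihood stays valid, because the data are *missing at random* and the selection rule is *ignorable* (Rubin, 1976). This principle justifies running EM on incomplete Gaussian data without modeling why entries are absent (Dempster et al., 1977). It does not say whether any efficient algorithm succeeds.

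We answer this question negatively under a standard cryptographic assumption. The failure already occurs with one Gaussian, no drift, and a correctly specified model. The proof uses the smallest instance of the gauge freedom studied in FedLWM, a change of sign. A selection rule can keep each of many signs invisible while exposing their product. We call the construction a **parity relay**.

**Contributions.** (i) **Ignorable selection can be intractable.** We give a polynomial-time reduction from constant-noise LPN to learning a Gaussian with coordinates missing at random. (ii) **Good conditioning gives quasipolynomial complexity.** When revealed blocks have bounded condition number, we give a quasipolynomial algorithm and, under near-exponential hardness of LPN, a nearly matching lower bound. (iii) **Aggregate statistics fail unconditionally.** Both lower bounds hold for statistical-query learners with no complexity assumption. The hard rules are worst-case constructions and never reveal a complete sample.

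## 2 RELATED WORK

**Gaussian Learning from Partial Observations.** Monotone missingness reduces to a sequence of regressions (Anderson, 1957). Our sequential rules are the randomized monotone missingness processes of Robins & Gill (1997), which despite their name generate nonmonotone patterns. The resulting likelihood can have several maxima (Hoşten & Sullivant, 2009), but nonconcave Gaussian likelihoods are often easy to optimize on typical data (Zwiernik et al., 2017).

Efficient algorithms exist for truncation (Daskalakis et al., 2018) and for self-censoring with pairwise overlap (Bhattacharyya et al., 2025). The closest work is that of Fotakis et al. (2021), where the learner sees the cell of a partition containing each sample. With known covariance, they estimate the mean for information-preserving convex partitions and prove hardness for general partitions. Our hardness concerns an unknown covariance and holds for convex cells. To our knowledge, no superpolynomial lower bound was known for a single Gaussian with data missing at random.

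**Hardness and Its Ingredients.** Hardness is known for hidden Markov models, through noisy parity (Mossel & Roch, 2005), and for Gaussian mixtures (Bruna et al., 2021). Those models are hard with complete observations, whereas ours is then solved by the sample covariance.

We borrow four ideas. The nested architecture of the relay is modeled on quantum repeaters (Briegel et al., 1998). The conversion of a noisy bit into a Gaussian follows Ma & Wu (2015) and Brennan et al. (2018). The statistical-query argument is the Fourier argument of Blum et al. (1994). The upper bound adapts the path expansion of Hazan et al. (2015).

## 3 MOTIVATION

### 3.1 PROBLEM FORMULATION

A sample is $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$, with one coordinate per modality. An **upload rule** draws coins independently of $X$. It then repeatedly either stops or reveals a new coordinate $j_t$, chosen from its coins and the values revealed so far. The rule does not depend on $\Sigma$. The **transcript** lists the coins and the pairs $(j_t,X_{j_t})$.

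Let $S_t=\{j_1,\dots,j_{t-1}\}$. Given the coins, whether a sequence $j_1,\dots,j_t$ is selected depends only on $X_{S_t}$. The next value is therefore conditionally Gaussian, with the usual mean

$$\mu_t=\Sigma_{j_tS_t}\Sigma_{S_t}^{-1}X_{S_t}.\tag{1}$$

A learner receives the rule and independent transcripts. It outputs any predictor $F$, whose value $F_t$ depends on $j_t$ and the preceding transcript. The learner **attains accuracy $\varepsilon$** if, with probability at least $2/3$, its risk on a fresh transcript satisfies

$$R(F):=\mathbb E\sum_t(F_t-\mu_t)^2\le\varepsilon .\tag{2}$$

Only revealed coordinates are scored, so no identifiability assumption is needed. An instance is **$\kappa$-conditioned** if $I\preceq\Sigma_S\preceq\kappa I$ for every set $S$ that the rule can reveal.

**Proposition 1 (Statistical Ease and Value-Blind Tractability).** *Suppose $I\preceq\Sigma\preceq\kappa I$.*

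*(i) For every rule, $\mathrm{poly}(D,\kappa,1/\varepsilon)$ transcripts suffice to attain accuracy $\varepsilon$.*

*(ii) If the rule's choices depend only on its coins, $\mathrm{poly}(D,\kappa,1/\varepsilon)$ time suffices.*

### 3.2 THE CORE FAILURE: VISIBLE PRODUCTS OF INVISIBLE SIGNS

Consider latent variables $A$ and $B=\sigma A$, with $\sigma=\pm1$ unknown. If noisy readings give $A$ posterior mean $m$, a reading of $B$ has conditional mean $\sigma m$. Correlating the two reveals $\sigma$. A rule that reads $B$ only when $m=0$ reveals nothing about $\sigma$.

Such pairs can be joined by reading differences of adjacent ends. If each join leaves the means at zero, the signs stay hidden. The covariance between the two outer ends, however, carries their product. Reading those ends gives a noisy parity.

### 3.3 TWO OBSTACLES: NO EXACT ZERO, NO LONG CHAIN

**Leakage.** A Gaussian reading is never exactly zero. An inverse-polynomial residual exposes the signs after polynomially many samples, and waiting for a much smaller residual discards almost all samples.

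**Attenuation.** Weak joins lose correlation exponentially along the chain. Strong joins rarely leave the means near zero, so requiring this of every join succeeds with exponentially small probability.

## 4 PARITY RELAYS

The relay addresses leakage by steering posterior means. It addresses attenuation by correcting strong joins with spare copies.

### 4.1 Hidden Signs and Public Beliefs

Let $s\in\{0,1\}^\lambda$ be a secret. Put $\sigma_0=1$, $\sigma_i=(-1)^{s_i}$, and $\chi_s(w)=(-1)^{\langle s,w\rangle}$. The latent variables are independent standard Gaussians. A latent $\xi$ of type $i$ has two **ports**, $\xi$ and $\sigma_i\xi$. A **form** is a linear combination of ports.

The coordinates of $X$ are $hf+Z$. Here $f$ ranges over a fixed dictionary of forms, the **gain** $h$ ranges over a fixed set of powers of two, and each pair $(f,h)$ has several copies. Every coordinate has its own independent noise $Z\sim\mathcal N(0,1)$. Thus $X\sim\mathcal N(0,\Sigma_s)$ with $\Sigma_s\succeq I$. To **probe** $f$ is to reveal an unused copy.

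The **belief** is the conditional law of the latents given the transcript, and $\|f\|$ denotes the standard deviation of $f$ under it. A number is **public** if it is the same function of the transcript for every $s$. If $f$ has public mean $m$ and variance $v$, a probe has the public law $\mathcal N(hm,1+h^2v)$.

A **link of sign $\chi$** is a pair of forms $(A,B)$ with public means and covariance matrix

$$\begin{pmatrix}\alpha&\chi\gamma\\ \chi\gamma&\beta\end{pmatrix},\qquad \alpha,\beta,\gamma>0\text{ public}.$$

It has **size** $\ell$ and **error** $e$ if

$$\big|\|A\|-\ell^{-1/2}\big|\le e,\qquad \big|\|B\|-\ell^{-1/2}\big|\le e,\qquad \|A-\chi B\|\le e .\tag{3}$$

The ports of a fresh latent of type $i$ form a link of sign $\sigma_i$, size 1, and error 0. For $i=0$ we call this link an **anchor**.

### 4.2 Steering

Probing with gain proportional to the distance from a target contracts that distance geometrically, with constant probability.

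**Lemma 1 (Steering).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $f$ have public mean $m$ and variance $v$, let $0<\tau\le1$, and let $m^\star$ be public with $|m^\star-m|\le c_0\sqrt{\tau v}$. Using at most $C_0\lambda$ probes of $f$, a rule can bring its mean within $2^{-2\lambda}\sqrt v$ of $m^\star$ with probability at least $1/2$. On every run, the gains are at least $c_02^{-2\lambda}/\sqrt v$ and their squares sum to at most $\tau/v$.*

After successful steering, the rule computes as though the mean were exactly $m^\star$. We analyze an **idealized process** in which this is true: the marginal belief of $f$ is shifted to mean $m^\star$, and the conditional belief given $f$ is kept. Lemma 3 shows that this changes the transcript law negligibly. From here on, beliefs and public quantities refer to the idealized process.

### 4.3 Fusion and Re-Anchoring

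Fix a large power of two $K$ and the grid $\mathcal G=K^{-2}\mathbb Z\cap[-3,3]$.

**Fusion.** Take independent links $(A,B)$ and $(A',B')$ of signs $\chi$ and $\chi'$. For each, take an independent spare of the same sign and size. Let $(A_0,B_0)$ be the left spare, with parameters $\alpha_0,\beta_0,\gamma_0$.

1. Probe $B-A'$ with gain $K$. The mean of $A$ moves by $\chi\mu$, where $\mu$ is public.
2. Probe $B_0$ with gain $K$. Its mean moves by a public amount $\Delta$. The mean of $A_0$ moves by $\chi g\Delta$, where $g=\gamma_0/\beta_0$.
3. Choose $t\in\mathcal G$ within $K^{-2}$ of $t^\circ=-\mu/(g\Delta)$. Steer $B_0$ until its mean has moved by $\Delta t^\circ/t$ in total. Take $A+tA_0$ as the new left end.
4. Apply the mirror image of steps 2–3 to obtain the new right end.

The attempt succeeds if both steerings succeed and the standardized outcomes of the probes in steps 1, 2, and the mirror of step 2 have modulus in $[1,2]$. If one input is an anchor, its side needs no spare and no correction.

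**Lemma 2 (Fusion).** *Let $K$ be sufficiently large. Suppose the inputs have sizes $\ell,\ell'$, and the inputs and spares have error $e$, where $1/K\le e\le\max(\ell,\ell')^{-1/2}/100$. Every probe in an attempt has a public law. Conditionally on the past, the attempt succeeds with probability at least an absolute constant $p_0>0$. It then produces a link of sign $\chi\chi'$, size $\ell+\ell'$, and error $16e$.*

**Re-anchoring.** Fusion makes the ends more complicated, which would eventually require an exponential dictionary. Give ports depth 0, and give $f+tf'$ depth $r+1$ when $f,f'$ have depth $r$ and $t\in\mathcal G$. Taking $t=0$ shows that each depth includes the smaller ones. After each fusion, we fuse an anchor on the left and then another on the right. The depths of the two ends evolve as

$$(1,1)\ \xrightarrow{\text{fuse}}\ (2,2)\ \xrightarrow{\text{left anchor}}\ (0,3)\ \xrightarrow{\text{right anchor}}\ (1,0).\tag{4}$$

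The cycle can therefore repeat using only probes of depth 4.

### 4.4 Parity Encoding

A rule and a family $(\Sigma_s)$ form a **$(\pi,a_-,a_+)$-encoding** if the following hold.

- The rule runs in time $\mathrm{poly}(D)$, and its coins include a uniform $w\in\{0,1\}^\lambda$. A run either stops unsuccessfully or succeeds. On success, the rule computes numbers $m,a,\varsigma$ with $a_-\le|a|\le a_+\le1$ and $1\le\varsigma\le2$, and then reveals one final coordinate.
- A $\mathrm{poly}(D)$-time sampler, given $w$ but not $s$, generates runs of the rule up to but excluding the final value. For every $w$, it succeeds with probability at least $\pi$.
- Draw $w$ uniformly, run the sampler, and complete each successful run with a value from $\mathcal N(m+\chi_s(w)a,\varsigma^2)$. The resulting law $\widetilde P_s$ is within total variation $2^{-\lambda}$ of the true transcript law $P_s$.

**Proposition 2 (Parity Relays).** *The following encodings exist for all sufficiently large $\lambda$ of the stated form.*

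*(a) If $\lambda$ is a power of two and $1/\lambda\le\nu\le1/\log\lambda$, there is an $(\Omega(1),\nu/4,\nu)$-encoding with $\lambda^3\le D\le\lambda^{O(1)}$ and $I\preceq\Sigma_s\preceq D^2I$.*

*(b) If $\lambda=k^2$ and $\kappa>1$ is fixed, there is a $\kappa$-conditioned $(2^{-O(k)},2^{-O(k)},2^{-k})$-encoding with $D=2^{k+O(\log k)}$.*

## 5 THEORETICAL ANALYSIS

LPN is taken at any fixed noise rate in $(0,1/2)$. Appendix A specifies the computational models, and Appendix B contains the proofs.

**Theorem 1 (Intractability Under Ignorable Selection).** *Consider learning under known polynomial-time upload rules, with $I\preceq\Sigma\preceq D^2I$.*

*(i) If a polynomial-time learner attains accuracy $(\log D)^{-3}$, then LPN has a polynomial-time algorithm.*

*(ii) If LPN requires time $2^{\lambda^{\Omega(1)}}$, attaining accuracy $1/D$ requires time $\exp(D^{\Omega(1)})$.*

By Proposition 1, this difficulty is purely computational and disappears when selection ignores the values. Two consequences follow.

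*Likelihood methods inherit the bound.* Suppose $0\prec\widehat\Sigma\preceq D^2I$ and the KL divergence from the true transcript law to that of $\widehat\Sigma$ is at most $\varepsilon/(2D^2)$. By the chain rule, its plug-in predictor has risk at most $\varepsilon$. Finding such a $\widehat\Sigma$ is therefore also LPN-hard.

*Convex cells do not help.* The coins can be read from extra independent coordinates that are revealed first. The rule is then deterministic, and its transcripts partition space into axis-parallel affine subspaces.

**Theorem 2 (Complexity Under Bounded Conditioning).**

*(i) For $\kappa\ge2$ and $0<\varepsilon<1$, accuracy $\varepsilon$ is attainable on all $\kappa$-conditioned instances, without knowing the rule, in time*
$$\exp\!\big(O(\sqrt\kappa\,\log(2D)\,\log(2D\kappa/\varepsilon))\big).$$

*(ii) For every fixed $\kappa>1$ there is a constant $C$ such that the following holds for accuracy $D^{-C}$ on $\kappa$-conditioned instances with known polynomial-time rules. A polynomial-time learner would solve LPN in time $2^{O(\sqrt\lambda)}$. If LPN requires time $2^{\lambda^{1-o(1)}}$, learning requires time $\exp((\log D)^{2-o(1)})$.*

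The last hypothesis is consistent with the $2^{O(\lambda/\log\lambda)}$ algorithm of Blum et al. (2003).

**Theorem 3 (Unconditional Limits of Aggregate Statistics).** *There is $c>0$ such that a statistical-query learner with at most $Q$ queries of tolerance $1/Q$ fails in the setting of Theorem 1(i) when $Q=\exp(D^c)$. It fails in the setting of Theorem 2(ii) when $Q=D^{c\log D}$.*

The second bound matches the $D^{O(\log D)}$ running time of Theorem 2(i) up to the constant in the exponent.

## 6 CONCLUSION

Ignorability makes the marginal likelihood valid, but under the LPN assumption it does not make a Gaussian efficiently learnable. Polynomial-time guarantees for multimodal models that contain this case therefore need further restrictions on selection or on the covariance. Our results leave open the case where the entire covariance matrix has bounded condition number. They also leave open what happens when every pair of modalities is revealed together with inverse-polynomial probability.

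## REFERENCES

T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 1957.

Anonymous. From aggregation to imagination: Latent world modeling for multimodal federated learning. Under review at ICLR 2027, 2026.

A. Bhattacharyya, C. Daskalakis, T. Gouleakis, and Y. Wang. Learning high-dimensional Gaussians from censored data. *AISTATS*, 2025.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

H.-J. Briegel, W. Dür, J. I. Cirac, and P. Zoller. Quantum repeaters: The role of imperfect local operations in quantum communication. *Physical Review Letters*, 1998.

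J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

E. Hazan, R. Livni, and Y. Mansour. Classification with low rank and missing data. *ICML*, 2015.

S. Hoşten and S. Sullivant. The algebraic complexity of maximum likelihood estimation for bivariate missing data. In *Algebraic and Geometric Methods in Statistics*, 2009.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

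E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

J. M. Robins and R. D. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 1997.

D. B. Rubin. Inference and missing data. *Biometrika*, 1976.

P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

## A NOTATION AND ASSUMPTIONS

Lower bounds are asymptotic along the dimensions constructed in Proposition 2. For vectors and matrices, $\|\cdot\|_2$ is the Euclidean or operator norm.

**LPN.** Fix $\eta\in(0,1/2)$. An algorithm receives independent pairs $(w,b)$, where $w\in\{0,1\}^\lambda$ is uniform and $b$ equals $\chi_s(w)$, negated independently with probability $\eta$. It must recover $s$ with probability at least $1/2$. Samples count toward running time. Padding $s$ with zeros lets us take $\lambda$ to be a power of two or a square.

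**Statistical queries.** A query is a function of one transcript with values in $[-1,1]$. The answer is any number within the tolerance of its expectation (Kearns, 1998). Queries may be adaptive, and computation is unrestricted.

**Precision.** A time-$T$ learner is a Turing machine that reads at most $T$ bits of any value. Its predictor must also run in time $T$.

Our rules add an independent uniform perturbation of size $2^{-\lambda^2}$ to each quantity before comparing or rounding it. All estimates below have enough slack to absorb this, so we omit it from the notation. A run uses $\mathrm{poly}(D)$ arithmetic operations and square roots. Apart from a negligible Gaussian tail event, operands are at most $2^{\mathrm{poly}(D)}$, and divisors and radicands are at least $2^{-\mathrm{poly}(D)}$ in modulus. Every revealed value has conditional variance at least 1. Hence $\mathrm{poly}(D,T)$ working bits reproduce all decisions, and the first $T$ bits of all values, except with probability $2^{-\lambda}$.

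## B PROOFS

### B.1 PRELIMINARIES

Probing $f$ leaves the conditional belief given $f$ unchanged, as does the idealized shift. Suppose $f$ has variance $v$, and such operations move its mean by $\Delta$ using total squared gain $\varpi$. For any forms $U,V$, Gaussian conditioning gives

$$\mathbb E_{\rm new}U=\mathbb EU+\frac{\operatorname{Cov}(U,f)}{v}\Delta,\qquad 
\operatorname{Cov}_{\rm new}(U,V)=\operatorname{Cov}(U,V)-\frac{\varpi\operatorname{Cov}(U,f)\operatorname{Cov}(V,f)}{1+\varpi v}.\tag{5}$$

In particular, standard deviations never increase. The belief also factorizes over groups of latents that no probe has joined. Links built separately from fresh latents are therefore independent.

**Lemma 3 (Idealization).** *If a rule performs at most $J$ steerings, its true and idealized transcript laws are within total variation $J2^{-2\lambda}$.*

*Proof.* During steering the variance of $f$ stays at least $v/2$. The shift is at most $2^{-2\lambda}\sqrt v$, so the beliefs before and after it are within total variation $2^{-2\lambda}$. Realize each shift by resampling the latents through a maximal coupling of these two beliefs. Run the true process with the same initial latents, coins, and probe noises. The transcripts agree unless a resampling changes the latents, which has probability at most $J2^{-2\lambda}$. □

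### B.2 Proof of Proposition 1

Let $I\preceq\Sigma'\preceq\kappa I$, and let $b,b'$ be the regression vectors in (1) for $\Sigma,\Sigma'$. Then $\|b\|_2\le\kappa$ and
$$b'-b=(\Sigma'_S)^{-1}\big[(\Sigma'-\Sigma)_{Sj}-(\Sigma'-\Sigma)_Sb\big].$$
Consequently,

$$|\mu_t'-\mu_t|\le(1+\kappa)\,\|(\Sigma'-\Sigma)_{S_{t+1}}\|_2\,\|X\|_2 .\tag{6}$$

(i) By (6), a net of logarithmic size $O(D^2\log(2D\kappa/\varepsilon))$ contains a covariance with risk at most $\varepsilon/2$. The loss $\sum_t(X_{j_t}-\mu_t')^2$ is at most $D(1+\kappa)^2\|X\|_2^2$, so it is subexponential with polynomial scale. By (1), its expectation is the risk plus a constant. Bernstein's inequality and a union bound show that minimizing empirical loss over the net succeeds with polynomially many samples.

(ii) Given $n$ transcripts, call a pair $(i,j)$, possibly with $i=j$, *frequent* if it is revealed in at least $\sqrt n$ of them. The masks are independent of the values. For $n$ a sufficiently large polynomial, Chebyshev's inequality gives both of the following with probability at least $2/3$:

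- Each frequent pair's empirical second moment is within $\kappa n^{-1/5}$ of $\Sigma_{ij}$.
- Each pair revealed with probability at least $2/\sqrt n$ is frequent.

By semidefinite programming, find $I\preceq\widehat\Sigma\preceq\kappa I$ matching these moments within $2\kappa n^{-1/5}$. A fresh mask contains an infrequent pair with probability at most $2D^2/\sqrt n$. By (6), the risk is at most $\mathrm{poly}(D,\kappa)\,n^{-2/5}$. □

### B.3 Proof of Lemma 1

For all real $x$, we have $|1+x|^{1/2}=1+x/2-x^2/8+O(|x|^3)$. Hence there are $\zeta,\varrho\in(0,1)$ such that, for standard Gaussian $Z$,

$$\mathbb E|1+uZ|^{1/2}\le\varrho\qquad\text{for all }u\in[\zeta/8,\zeta].$$

Rescale $f$ so that $v=1$. The available gains still form a geometric grid of ratio two. Let $r_i$ be the mean minus the target after $i$ probes, and let $v_i$ be the variance. Stop successfully if $|r_i|\le2^{-2\lambda}$. Otherwise choose a gain $h_i\in[\zeta|r_i|/4,\zeta|r_i|]$. Abort if using it would make the total squared gain exceed $\tau$, or the number of probes exceed $C_0\lambda$. For small $c_0$, this enforces the claims about gains.

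Since $\tau\le1$, all $v_i$ lie in $[1/2,1]$. A probe changes the mean by a centered Gaussian with standard deviation $h_i\sqrt{v_iv_{i+1}}\in[h_i/2,h_i]$. Thus, conditionally on the past, $r_{i+1}$ has the law of $r_i(1+uZ)$ for some $u\in[\zeta/8,\zeta]$.

Set $Y_i=|r_i|^{1/2}$ if at least $i$ probes are made, and $Y_i=0$ otherwise. Then $\mathbb EY_i\le\varrho^i|r_0|^{1/2}$. By Markov's inequality, with probability at least $3/4$,

$$\sum_iY_i^4\le\Big(\sum_iY_i\Big)^4\le\Big(\frac4{1-\varrho}\Big)^4r_0^2\le\tau,$$

provided $c_0$ is small. Since $h_i^2\le Y_i^4$, the gain budget is not exhausted on this event. The probability of still being away from the target after $i$ probes is at most $\Pr(Y_i>2^{-\lambda})\le2^\lambda\varrho^i$. This is below $1/4$ at $i=C_0\lambda$ for a large integer $C_0$. □

### B.4 Proof of Lemma 2

Put $u=\ell^{-1/2}$. By (3), the left link and its spare have end standard deviations in $[0.99u,1.01u]$. They also satisfy

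$$\gamma=\tfrac12\big(\alpha+\beta-\|A-\chi B\|^2\big)\ge0.98u^2 .$$

In particular, $g\in[0.96,1.03]$.

**The join.** By independence, $B-A'$ has public mean and variance. Let $W=\beta+\alpha'+K^{-2}\le4$, and let $z$ be the standardized outcome of step 1. By (5), the means of $A$ and $B'$ move by $\chi\mu$ and $\chi'\mu'$, where

$$\mu=\gamma z/\sqrt W,\qquad \mu'=-\gamma'z/\sqrt W .$$

Their new variances are $\alpha-\gamma^2/W$ and $\beta'-\gamma'^2/W$, and their covariance is $\chi\chi'\gamma\gamma'/W$. Thus only the means prevent $(A,B')$ from being a link. When $1\le|z|\le2$, we have $0.49u^2\le|\mu|\le2.02u$.

**The correction.** The belief of $B_0$ is public. If $z_0$ is the standardized outcome of step 2, then

$$\Delta=\frac{\beta_0z_0}{\sqrt{\beta_0+K^{-2}}}.$$

When $1\le|z_0|\le2$, this gives $0.96u\le|\Delta|\le2.02u$, and hence $u/5\le|t^\circ|\le2.5$. So the required $t\in\mathcal G$ exists and satisfies $|t|\ge u/6$. The distance to the steering target is

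$$|\Delta|\,|t^\circ-t|/|t|\le13K^{-2}.$$

The variance of $B_0$ is now $\beta_0/(1+K^2\beta_0)\ge1/(2K^2)$. For large $K$, Lemma 1 therefore applies with $\tau=1$, and it uses gains at most $2K$.

After successful steering, the sign-dependent part of the mean of $A+tA_0$ is

$$\chi\big(\mu+tg\cdot\Delta t^\circ/t\big)=0.$$

By (5), the variance of $A_0$ is public. The right side is symmetric. The spares remain independent of each other and of $(A,B')$, so adding them does not change the covariance between the ends. The corrected ends thus form a link of sign $\chi\chi'$. On an anchor's side the sign is $+1$, and the mean is already public.

Each of the three standardized outcomes is conditionally $\mathcal N(0,1)$, and each steering succeeds with conditional probability at least $1/2$. We may take $p_0=\Pr(1\le|Z|\le2)^3/4$.

**The error.** The function $H(x,y)=(x^{-2}+y^{-2})^{-1/2}$ is 1-Lipschitz in each positive argument. After step 1,

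$$\|B\|=H\big(\sqrt\beta,\sqrt{\alpha'+K^{-2}}\big),\qquad \|B-A'\|\le1/K .$$

So $\|B\|$ is within $3e$ of $(\ell+\ell')^{-1/2}$, and $\|A\|$ is within $4e$. The same holds on the right. The triangle inequality also gives $\|A-\chi\chi'B'\|\le3e$. Each correction has standard deviation at most $3(e+1/K)\le6e$. The three quantities in (3) are therefore at most $10e$, $10e$, and $15e$. □

### B.5 Proof of Proposition 2

**(a) The long relay.** Set $K=\lambda^{13}$. For position $i$, a base link uses a fresh latent of type $i$ if $w_i=1$, and of type 0 otherwise. Its sign is $\sigma_i^{w_i}$.

Build a link for each dyadic interval of positions from links for its two halves, using the three fusions in (4). Every attempt builds its inputs and spares recursively from fresh latents. Failed attempts are discarded and repeated. The link for the whole interval has sign $\chi_s(w)$.

There are $3\log_2\lambda$ fusion stages. Each cycle changes the size from $\ell$ to $2\ell+2$, so sizes are at most $3\lambda$. Starting from error $1/K$, all errors are at most $16^{3\log_2\lambda}/K=1/\lambda$. Lemma 2 therefore applies throughout.

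An attempt consumes at most four links and succeeds with conditional probability at least $p_0$. By induction, the expected number of latents used is at most $(4/p_0)^{3\log_2\lambda}$. Let $N=\lambda^{O(1)}$ be twice this bound, rounded up. Supply $N$ latents of each type, and stop if more than $N$ are needed in total. By Markov's inequality, the final link is built with probability at least $1/2$. Each attempt consumes more links than it produces, so there are at most $N$ attempts and $O(\lambda N)$ probes.

Let $(A,B)$ be the final link, of size $\ell$, and put $u=\ell^{-1/2}$. Probe $A$ with gain $K$, and declare success if the standardized outcome has modulus in $[1,2]$. By (5), the mean of $B$ moves by $\chi_s(w)\mu$, where $\mu$ is public and $0.9u\le|\mu|\le2.1u$. Choose a gain $h$ with $h|\mu|\in[\nu/4,\nu]$, and make the final probe of $B$. Its idealized law is $\mathcal N(m+\chi_s(w)a,\varsigma^2)$ with $m,a,\varsigma$ public, $a=h\mu$, and

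$$1\le\varsigma^2\le1+h^2(1.01u)^2\le4 .$$

The dictionary consists of all depth-4 expressions, with all power-of-two gains in $[2^{-3\lambda},2K]$ and $O(\lambda N)$ copies of each. There are $P=2(\lambda+1)N$ ports and $P^{16}|\mathcal G|^{15}$ expressions. Hence $K^{30}\le D\le\lambda^{O(1)}$. The coefficients of a form have absolute sum at most $4^4$, so

$$\|\Sigma_s\|_2\le1+D(512K)^2\le D^2 .$$

Every probe before the last has a public law. The sampler draws from these laws while tracking the public numbers. Lemma 3 bounds the total variation by $2N2^{-2\lambda}\le2^{-\lambda}$.

**(b) The well-conditioned relay.** Split $s$ and $w$ into blocks $s^1,\dots,s^k$ and $w^1,\dots,w^k$ of $k$ bits each. Use latents $\xi_1,\dots,\xi_k$. Here $\xi_i$ has the ports $\xi_i$ and $V_{i,y}=\chi_{s^i}(y)\xi_i$ for $y\in\{0,1\}^k$.

The dictionary consists of $\xi_1$, all $V_{i,y}-\xi_{i+1}$, and all $V_{k,y}$. It uses gains in $[2^{-3\lambda},1]$ and $O(\lambda)$ copies, so $D=2^{k+O(\log k)}$. Fix a power of two $h\le1/2$ with $1+10h^2\le\kappa$, and write $V_i=V_{i,w^i}$.

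We maintain that $(\xi_1,V_i)$ is a link with zero means, sign $\prod_{j\le i}\chi_{s^j}(w^j)$, and covariance magnitude $\gamma_i$. This holds initially with $\gamma_1=1$.

The form $f=V_i-\xi_{i+1}$ has mean zero and public variance $v\in[1,2]$. Probe it with gain $h$, and continue only if the standardized outcome has modulus at most $c_0/4$. The mean is then at most $c_0h/2$ in modulus, and the variance is at least $1/2$. Apply Lemma 1 with $\tau=h^2/2$ to return the mean to zero. Any failure stops the run.

Each such step succeeds with probability bounded below by a constant. Its total squared gain $\varpi$ lies in $[h^2,2h^2]$. By (5), success restores all means to zero, leaves the variances public, and gives

$$\gamma_{i+1}=\gamma_i\,\frac{\varpi}{1+\varpi v}\in\big[\tfrac12h^2\gamma_i,\ 2h^2\gamma_i\big].$$

After $k-1$ steps, probe $\xi_1$ with gain $h$, and declare success if the standardized outcome $z$ has modulus in $[1,2]$. Then probe $V_k$ with gain $h$. If $\alpha\le1$ is the variance of $\xi_1$ before its probe, then

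$$|a|=\frac{h^2\gamma_k|z|}{\sqrt{1+h^2\alpha}}\in\big[(h^2/2)^k,\ 2^{-k}\big],\qquad 1\le\varsigma^2\le1+h^2 .$$

The success probability is at least $2^{-O(k)}$. The sampler and the total variation bound follow as in (a).

For any revealed set $S$, write $(\Sigma_s)_S=I+GG^\top$, where $G$ holds the latent coefficients. On every run, including failures, each difference form receives total squared gain at most $2h^2$. Thus, for $x\in\mathbb R^k$,

$$\|Gx\|_2^2\le2h^2\sum_{i<k}(\pm x_i-x_{i+1})^2+h^2(x_1^2+x_k^2)\le9h^2\|x\|_2^2 .$$

The instance is therefore $\kappa$-conditioned. □

### B.6 From Encodings to Lower Bounds

**Lemma 4 (Decoding).** *Consider encodings with $\pi a_-\ge2^{-\lambda/2}$ and $a_+=o(1)$, and let $\varepsilon\le\pi a_-^2/50$. There is $c_1=c_1(\eta)>0$ such that the following hold for large $\lambda$.*

*(i) Suppose a time-$T$ learner attains accuracy $\varepsilon$ for every $s$, and $T(2^{-\lambda}+e^{-c_1/a_+^2})=o(1)$. Then LPN is solvable in time $\mathrm{poly}(T,D,1/\pi)$.*

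*(ii) No learner using at most $2^{\lambda/4}$ statistical queries of tolerance $2^{-\lambda/4}$ attains accuracy $\varepsilon$ for every $s$.*

*Proof.* **An accurate predictor decodes parity.** Given $F$ and $w$, run the sampler until it succeeds. Evaluate $F$ on the final coordinate, and output $\operatorname{Dec}_F(w)=\operatorname{sign}((F-m)/a)$. This procedure does not use $s$.

Call a successful prefix *bad* if the true conditional mean of the final value differs from $m+\chi_s(w)a$ by more than $a_-/2$. The half-line ending at the true mean has true probability $1/2$. On a bad prefix, its idealized probability differs from $1/2$ by at least $a_-/12$, because $\varsigma\le2$. The expected total variation between the two conditional laws is at most twice that between the joint laws. Bad prefixes therefore have $P_s$-probability at most $24\cdot2^{-\lambda}/a_-$.

On any other successful prefix, a wrong sign costs at least $a_-^2/4$ in (2). If $R(F)\le\varepsilon$, the sampler thus produces a success with a wrong sign with probability at most

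$$4\varepsilon/a_-^2+24\cdot2^{-\lambda}/a_-+2^{-\lambda}\le\pi/10 .$$

The sampler succeeds with probability at least $\pi$ for each $w$. Hence, for uniform $w$,

$$\Pr\big(\operatorname{Dec}_F(w)=\chi_s(w)\big)\ge0.9 .\tag{7}$$

**Part (i).** Given an LPN sample $(w,b)$, run the sampler on $w$. On success, put $a'=a/\varsigma$, and let $p$ be the density of the equal mixture of $\mathcal N(a',1)$ and $\mathcal N(-a',1)$. Let $\psi(x)$ be $\tanh(a'x)/(1-2\eta)$, clipped to $[-1,1]$. Draw $x\sim p$, keep it with probability $(1+b\psi(x))/2$, and otherwise negate it. Append $m+\varsigma x$ as the final value.

Since $p$ is even and $\psi$ is odd, the resulting $x$ has density $p(1+b\psi)$. Averaging over the label noise gives $p\,(1+\chi_s(w)(1-2\eta)\psi)$. The desired law $\mathcal N(\chi_s(w)a',1)$ has density $p(x)(1+\chi_s(w)\tanh(a'x))$. The two agree wherever $|a'x|\le1-2\eta$, so their total variation is at most $2e^{-c_1/a_+^2}$.

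Thus $T$ simulated transcripts, at the precision the learner reads, are within total variation $o(1)$ of true ones. The learner returns a predictor satisfying (7) with probability at least $2/3-o(1)$. For uniform $w$, the product $\operatorname{Dec}_F(w)\operatorname{Dec}_F(w\oplus e_i)$ then equals $(-1)^{s_i}$ with probability at least $0.8$. Majority votes over $O(\log\lambda)$ trials per bit recover $s$ with probability $1-o(1)$. Capping each decoder call at $\lambda/\pi$ sampler runs changes this by $o(1)$.

**Part (ii).** Given $w$, the law $\widetilde P_s$ depends on $s$ only through $\chi_s(w)$. The expectation of any query under $\widetilde P_s$ is therefore

$$\mathbb E_w\,g_0(w)+\mathbb E_w\,\chi_s(w)g_1(w),$$

where $g_0,g_1$ do not depend on $s$ and $|g_1|\le1$. Put $\omega=2^{-\lambda/4}$. By Parseval's identity, the second term exceeds $\omega/2$ in modulus for at most $4/\omega^2$ secrets. For every other secret, $\mathbb E_wg_0(w)$ is a valid answer under $P_s$. Let the oracle give this answer whenever it is valid.

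Fix the learner's coins and follow these answers. They are all valid for all but $4\cdot2^{3\lambda/4}$ secrets, and they lead to a single predictor. That predictor satisfies (7) for at most one secret, because distinct parities disagree on half the inputs. For uniform $s$, the success probability is at most $(4\cdot2^{3\lambda/4}+1)2^{-\lambda}=o(1)$. □

### B.7 Proof of Theorem 1

For (i), use Proposition 2(a) with $\nu=1/\log\lambda$. Then $\pi a_-^2/50=\Omega((\log\lambda)^{-2})$, which exceeds $(\log D)^{-3}$ for large $\lambda$. Also, $e^{-c_1/a_+^2}$ is smaller than every inverse polynomial. Lemma 4(i) applies to every polynomial $T$.

For (ii), take $\nu=1/\lambda$. Then $\pi a_-^2/50=\Omega(\lambda^{-2})$, which exceeds $1/D$ for large $\lambda$. Either $T>2^{\lambda/2}$, or Lemma 4(i) solves LPN in time $\mathrm{poly}(T,\lambda)$. In both cases $T\ge2^{\lambda^{\Omega(1)}}=\exp(D^{\Omega(1)})$. □

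### B.8 Proof of Theorem 2

**(i) Polynomial approximation.** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put

$$u(x)=\frac{\kappa+1-2x}{\kappa-1},\qquad 
p(x)=\frac1x\Big(1-\frac{\mathsf T_d(u(x))}{\mathsf T_d(u(0))}\Big)=\sum_{r<d}p_rx^r .$$

On $[1,\kappa]$ we have $|\mathsf T_d(u(x))|\le1$, whereas $\mathsf T_d(u(0))\ge\frac12\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^d$. Hence $|p(x)-1/x|\le2e^{-d/\sqrt\kappa}$ there.

The coefficients of $u(\kappa x)$ have absolute sum at most 7. By the Chebyshev recurrence, those of $\mathsf T_d(u(\kappa x))$ have absolute sum at most $15^d$. Therefore $|p_r|\kappa^{r+1}\le15^d$.

Let $Y=\sum_jX_j^2$, summed over coordinates that the rule can reveal. Then $\mathbb EY\le D\kappa$ and $\mathbb EY^2\le3D^2\kappa^2$. The predictor $\Sigma_{j_tS_t}p(\Sigma_{S_t})X_{S_t}$ has risk at most $4D^2\kappa^3e^{-2d/\sqrt\kappa}$. This is at most $\varepsilon/6$ for some $d=O(\sqrt\kappa\log(2D\kappa/\varepsilon))$.

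**Linearization.** Expanding the matrix powers writes this predictor as a linear combination of the features

$$\mathbf 1\{j_t=j\}\,\mathbf 1\{i_0,\dots,i_r\in S_t\}\,X_{i_r},\qquad r<d,$$

with coefficients $p_r\Sigma_{ji_0}\Sigma_{i_0i_1}\cdots\Sigma_{i_{r-1}i_r}$. Set a coefficient to zero if its indices cannot be revealed together. There are at most $M=dD^{d+1}$ features, and every coefficient is at most $15^d$ in modulus.

Minimize the convex function $\mathbb E\sum_t(F_t-X_{j_t})^2$ over coefficient vectors of norm at most $\rho=15^d\sqrt M$. By (1), this function is $R(F)$ plus a constant. One transcript gives an unbiased gradient of norm at most $2D(\rho\sqrt M+1)\sqrt M\,Y$. Its second moment is therefore at most $\Gamma^2=(2D)^{O(d)}\kappa^2$.

After $n$ steps, averaged projected stochastic gradient descent has expected suboptimality $O(\rho\Gamma/\sqrt n)$ (Nemirovski et al., 2009). Taking $n=(2D)^{O(d)}\kappa^2/\varepsilon^2$ gives $\mathbb ER(F)\le\varepsilon/3$. Markov's inequality completes part (i).

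**(ii)** Use Proposition 2(b). For a sufficiently large $C$, we have $D^{-C}\le\pi a_-^2/50$. Also $\pi a_-\ge2^{-O(k)}\ge2^{-\lambda/2}$ and $1/\pi\le\mathrm{poly}(D)$. Either $T>2^{\lambda/2}$, or Lemma 4(i) solves LPN in time $\mathrm{poly}(T,D)$. Both claims follow from $\log D=\Theta(\sqrt\lambda)$. □

### B.9 Proof of Theorem 3

Apply Lemma 4(ii) to the encodings used for Theorem 1(i) and Theorem 2(ii). In the first, $\lambda=D^{\Omega(1)}$. In the second, $\lambda=\Theta(\log^2D)$. For sufficiently small $c$, the stated values of $Q$ are at most $2^{\lambda/4}$. □
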